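# The largest gain of sampling schemes that dominate independent sampling in global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{x_1,\dots,x_N\}$ be a non-adaptive random sample in $[0,1]^d$. Call it safe if, for every continuous objective, its record value is stochastically at least as large as that of an independent uniform sample. Proper stratified samples are safe. We ask by how much a safe sample can raise the probability of hitting a level set of fixed shape, volume $t/N$ and uniformly random position. Fix $t$, and let first $N\to\infty$ and then $d\to\infty$. We prove that the largest gain over all shapes is $(0.8635\ldots)^{d+o(d)}$ for safe samples and $(0.7698\ldots)^{d+o(d)}$ for proper stratified samples. Balls attain both rates. For the moments of the error at a quadratic maximum we obtain weaker bounds, which suffice to show that an asymptotic formula of Kondratovich and Zhigljavsky fails in high dimension.

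## 1 Introduction

Let $\mathcal X=[0,1]^d$, let $P$ be the uniform distribution on $\mathcal X$, and let $|\cdot|$ denote volume. A *sample* is a random vector $\Xi=(x_1,\dots,x_N)\in\mathcal X^N$ whose law does not depend on the objective $f$. Its record value is $M[f,\Xi]=\max_i f(x_i)$. We call $\Xi$ *safe* if

$$\Pr\{M[f,\Xi]\le y\}\le P(f\le y)^N\qquad\text{for all } f\in C(\mathcal X),\ y\in\mathbf R .$$

The right side is the c.d.f. of the record value under independent sampling. A *proper stratified sample* is given by a Borel partition of $\mathcal X$ into strata $\mathcal X_i$ with $l_i=NP(\mathcal X_i)$ positive integers. It consists of independent points, $l_i$ of them uniform on $\mathcal X_i$. Such samples are safe [1, Theorem 1].

Let the maximizer $x_*$ be uniform on $\mathcal X$ and independent of $\Xi$. For a bounded Borel set $B\subset\mathbf R^d$ of volume $t$, define the *gain*

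$$\Delta(\Xi,B)=e^{-t}-\Pr\{\Xi\cap(x_*+N^{-1/d}B)=\emptyset\}.$$

For independent sampling the gain tends to $0$ as $N\to\infty$. If $\{f>y\}$ is the part of $x_*+N^{-1/d}B$ in $\mathcal X$, then $\Delta$ is, up to $o(1)$, the mean decrease in the c.d.f. of the record value at $y$. Put

$$G_d(t)=\sup_{|B|=t}\ \limsup_{N\to\infty}\ \sup_{\Xi\text{ safe}}\Delta(\Xi,B),$$

and define $G_d^{\rm str}(t)$ in the same way using proper stratified samples only. Some restriction on $\Xi$ is essential: a regular grid has gain $e^{-1}$ for the unit cube $B$ in every dimension.

Theorems 1–3 show that, for every fixed $t>0$,

$$G_d^{\rm str}(t)=\sigma^{d+o(d)},\qquad G_d(t)=\rho^{d+o(d)},$$

where

$$\sigma=\frac4{3\sqrt3}=0.7698\ldots,\qquad \rho=\frac{2e^{\omega-1}}{1+\omega}=0.8635\ldots,\qquad \omega=\sqrt{1-4e^{-2}} .$$

So the gain of the best stratification can be multiplied by an exponentially large factor without giving up safety, and the exponent of that factor is determined. Section 5 treats the moments of the error.

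Comparisons within the family of stratified samples are made in [1–3], where finer partitions are shown to be better. Safety is a finite-sample version of the comparison of void probabilities in [4]. The fading of repulsion in high dimension has been studied for determinantal processes in [5,6]. We know of no earlier published bound on $G_d(t)$ that tends to zero with $d$. The borrowed techniques are credited where they are used.

## 2 Safe samples and stratified samples

**Lemma 1.** A sample is safe if and only if, for every bounded Borel $g\ge0$,

$$\mathbf E\prod_{i=1}^N g(x_i)\le\Big(\int g\,dP\Big)^N. \tag{1}$$

**Proof.** Sufficiency follows by taking indicators. Conversely, the choice $f=\operatorname{dist}(\cdot,A)$ gives $\Pr\{\Xi\subset A\}\le P(A)^N$ for closed $A$, and inner regularity extends this to Borel $A$.

Let $g$ be simple with values in $[0,1]$. Split $\mathcal X$ into finitely many sets of measure at most $\eta$ on which $g$ is constant. Put each set into $A$ independently, with probability equal to the value of $g$ there. Given $\Xi$, the probability that $\Xi\subset A$ is at least $\prod g(x_i)$. Also, $P(A)$ has mean $\int g\,dP$ and variance at most $\eta$. Letting $\eta\to0$ gives (1). Scaling and uniform approximation give the general case. ∎

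On a finite space, (1) is the generating-function form of entropic independence with uniform marginals [7, Theorem 4].

In the proofs we dilate $\mathcal X$ to the cube $Q$ of volume $N$, so that the target set is $z+B$ with $z$ uniform on $Q$. We put $\varphi=1_{-B}$ and $\hat h(\xi)=\int h(x)e^{-2\pi i\xi\cdot x}dx$. The closed centred ball of volume $t$ is $B_t$, and $r_d\sim\sqrt{d/(2\pi e)}$ is the radius of $B_1$. The letters $c,C$ denote positive absolute constants.

We use the sharp Hausdorff–Young inequality [8]: for $1<p\le2$ and $1/p+1/p'=1$,

$$\|\hat h\|_{L^{p'}(\mathbf R^d)}\le A_p^d\,\|h\|_{L^p(\mathbf R^d)},\qquad A_p^2=p^{1/p}(p')^{-1/p'} . \tag{2}$$

Substitution gives $A_{4/3}^4=\sigma$, $A_{3/2}^6=3/4$ and $A_{2/(1+\omega)}^2=\rho$.

**Theorem 1.** (i) For all $d$ and $t$, $G_d^{\rm str}(t)\le t^{3/2}e^{-t}\sigma^d$.

(ii) There are proper stratified samples $\Xi_N$ such that, for every fixed $t>0$, $\liminf_N\Delta(\Xi_N,B_t)\ge\sigma^{d+o(d)}$ as $d\to\infty$.

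**Proof.** The probability that $z+B\not\subset Q$ tends to $0$. For the other $z$, the numbers $\beta_j=\Pr\{x_j\in z+B\}$ sum to $t$, and the gain at $z$ is

$$e^{-t}\Big(1-\prod_j(1-\beta_j)e^{\beta_j}\Big).$$

Since $1-\beta^2\le(1-\beta)e^\beta\le e^{-\beta^2/2}$ and $\sum\beta_j^2\le t$, this lies between $\frac12e^{-3t/2}\sum\beta_j^2$ and $e^{-t}\sum\beta_j^2$.

A stratum $A\subset Q$ of volume $l$ contributes $l^{-1}\int(1_A*\varphi)^2$ to $\int\sum\beta_j^2\,dz$. By Plancherel's theorem, the Cauchy–Schwarz inequality and (2) with $p=4/3$, this contribution is at most $\sigma^dl^{1/2}t^{3/2}$. Summing over strata and dividing by $N$ proves (i).

By [9], there are lattices of covolume $1$ with covering radius $(1+o(1))r_d$. Let $V$ be the Voronoi cell of such a lattice. Take as strata the lattice translates of $V$ contained in $Q$, together with the rest of $Q$. Then

$$\liminf_N\Delta(\Xi_N,B_t)\ge\tfrac12e^{-3t/2}\int(1_V*\varphi)^2 .$$

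Let $D$ be the centred ball of radius $2r_d/\sqrt3$. Fix a small $\eta>0$. For large $d$ and every $x\in V$, the set $D\cap(x+B_t)$ contains the cylinder with centre $2x/3$, axis parallel to $x$, half-height $\eta r_d$ and radius $(2\sqrt2/3-2\eta)r_d$. Hence $\int_D1_V*\varphi\ge(2\sqrt2/3)^{d+o(d)}$, and

$$\int(1_V*\varphi)^2\ge\frac1{|D|}\Big(\int_D1_V*\varphi\Big)^2\ge\Big(\frac89\cdot\frac{\sqrt3}2\Big)^{d+o(d)}=\sigma^{d+o(d)}.\qquad∎$$

## 3 The upper bound for all safe samples

**Theorem 2.** (i) For every fixed $t>0$, as $d\to\infty$,

$$G_d(t)\le\rho^d\exp\{O(d\log\log d/\log d)\}.$$

(ii) For all large $d$, $\sup_{t>0}G_d(t)\le\exp(-cd/\log d)$.

We expand the gain in correlations of increasing order. Fourier analysis controls the second order. For higher orders we prove a bound valid simultaneously for all subsets of a Poisson sample, and then transfer it to safe samples.

**Proof.** Fix $d$ and $B$, and take $N$ large. Identify $Q$ with a torus $\mathbf T$; this changes $\Delta$ by $o(1)$, uniformly in $\Xi$. Write $\langle h\rangle=N^{-1}\int_{\mathbf T}h$ and $\|h\|_p=\langle|h|^p\rangle^{1/p}$. Convolutions use Lebesgue measure, and point configurations are identified with their counting measures. Thus $(\varphi*\Xi)(z)$ is the number of sample points in $z+B$.

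*Step 1. Fourier estimates.* Put

$$\tau^2=(1+t)^2\rho^d,\qquad \Omega=\{0\}\cup\{\xi\in N^{-1/d}\mathbf Z^d:\ |\hat\varphi(\xi)|\ge\tau\}.$$

Let $\Pi$ be the orthogonal projection onto the frequencies in $\Omega$. Inequality (2) with $p=2/(1+\omega)$ gives $\|\hat\varphi\|_{L^{p'}}\le\tau$. Hence $\int|\hat\varphi|^21_{\{|\hat\varphi|\ge\tau\}}\le\tau^2$. The integrand is upper semicontinuous with compact support, so the upper limit of its Riemann sums is at most its integral. For large $N$, therefore,

$$N^{-1}\sum_{\xi\in\Omega}|\hat\varphi(\xi)|^2\le2\tau^2,\qquad \|(I-\Pi)(\varphi*u)\|_2\le\tau\|u\|_2 . \tag{3}$$

Let $K(z)=|B\cap(B+z)|$, so that $0\le K\le t$ and $\hat K=|\hat\varphi|^2$. Two applications of (2) with $p=3/2$ give $\|K\|_{L^3}\le A_{3/2}^{3d}t^{4/3}$. Thus

$$\int K^k\le t^{k+1}(27/64)^{d/2}\le t^{k+1}\rho^{2d},\qquad k\ge3. \tag{4}$$

*Step 2. Expansion of the gain.* Let $X=(\varphi*\Xi)(z)$ with $z$ uniform, and define $c_k$ by

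$$e^{-st}\,\mathbf E(1+s)^X=\sum_{k\ge0}c_ks^k .$$

Then $c_0=1$ and $c_1=0$, and the choice $s=-1$ gives

$$\Delta(\Xi,B)\le\sum_{k\ge2}|c_k|+o(1). \tag{5}$$

By (1), $\mathbf E(1+s)^X\le e^{st}$ for $s\ge0$. Cauchy's estimate on the circle $|s|=k/(2t)$ gives

$$|c_k|\le(2et/k)^k. \tag{6}$$

For $\xi\ne0$ put $s_\xi=N^{-1}\mathbf E|\hat\Xi(\xi)|^2$. Apply (1) to $1+sh$, where $\langle h\rangle=0$ and $s\to0$ from both sides. This gives $\mathbf E\sum_{i\ne j}h(x_i)h(x_j)\le0$. Taking sines and cosines for $h$ yields $s_\xi\le1$.

For a Fejér kernel $F\ge0$ with Fourier coefficients $a_\xi\in[0,1]$, $a_0=1$, we have

$$0\le\mathbf E\sum_{i\ne j}F(x_i-x_j)=N(N-1)-N\sum_{\xi\ne0}a_\xi(1-s_\xi).$$

Letting $a_\xi\to1$ gives $\sum_{\xi\neq0}(1-s_\xi)\le N$. With the convention $s_0=0$, Parseval's identity and (3) now give

$$2|c_2|=t-\operatorname{Var}X=N^{-1}\sum_\xi|\hat\varphi(\xi)|^2(1-s_\xi)\le3\tau^2. \tag{7}$$

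*Step 3. Colouring.* Fix $3\le k\le d$. For a configuration $S=S_1+\dots+S_k$ of points in $k$ colours, put

$$b_i=\varphi*S_i-t/k,\qquad H=\|e^{t+\varphi*S}\|_4,\qquad J(S)=\frac{|\langle b_1\cdots b_k\rangle|}{\tau^2H^2+\sum_i\|\Pi b_i\|_2^2}.$$

Let $J_0(S)$ be the same ratio with $H$ replaced by $1$.

Colour the points of $\Xi$ independently and uniformly. Given $X$, the product of the counts of $j$ different colours has mean $k^{-j}X(X-1)\cdots(X-j+1)$. Hence, for $S=\Xi$,

$$c_k=\frac{k^k}{k!}\,\mathbf E\langle b_1\cdots b_k\rangle. \tag{8}$$

For $\xi\ne0$ we have $\mathbf E|\hat\Xi_i(\xi)|^2=N/k+N(s_\xi-1)/k^2\le N/k$. The number of points of colour $i$ also has variance at most $N/k$. By (3), $\mathbf E\sum\|\Pi b_i\|_2^2\le2\tau^2$. By (1), $\mathbf EH^4\le e^{(e^4+3)t}\le e^{58t}$. Thus

$$\mathbf E\Big(\tau^2H^2+\sum_i\|\Pi b_i\|_2^2\Big)\le3e^{29t}\tau^2. \tag{9}$$

It remains to bound $J(\Xi)$.

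*Step 4. Subsets of one Poisson sample.* Put $\Lambda=50d/k$. Let $W,W'$ be independent Poisson processes of intensity $\Lambda$ on $\mathbf T$, and put $\zeta=\varphi*(W-W')$. For $r\ge\tau$ define

$$\mathcal A=\{b=\varphi*S-t/k:\ S\subset W,\ \|\Pi b\|_2\le r\},$$

$$\mathcal D=\{\varphi*u:\ \|u\|_\infty\le\Lambda,\ \|\varphi*u\|_2\le\Lambda r\}.$$

We claim that every continuous seminorm $\nu$ on real $L^2(\mathbf T)$ satisfies

$$\mathbf E\sup_{\mathcal A}\nu\le4\sup_{\mathcal D}\nu+\mathbf E\nu(\zeta), \tag{10}$$

an empty supremum being $0$. The argument adapts the duality proof of the dense model theorem [10,11]; see [12] for its use with random sets.

First let $\nu'$ be any continuous seminorm. By duality, $\nu'(\varphi*\mu)=\max_\psi\int\psi\,d\mu$ for finite signed measures $\mu$, where $\psi$ ranges over a symmetric convex compact subset of $C(\mathbf T)$. For every $S\subset W$, the minimax theorem gives

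$$\min_{0\le u\le\Lambda}\nu'(\varphi*S-\varphi*u)=\max_\psi\Big(\sum_S\psi-\Lambda\int\psi_+\Big)\le Y,$$

where $Y=\max_\psi\big(\sum_W\psi_+-\Lambda\int\psi_+\big)$.

By Jensen's inequality, $\mathbf EY\le\mathbf E\max_\psi(\sum_W\psi_+-\sum_{W'}\psi_+)$. Given $W+W'$, the points are allocated to $W$ and $W'$ by independent fair signs $\epsilon_x$. The contraction principle [13, proof of Theorem 4.12] states that

$$\mathbf E\sup_\psi\sum_x\epsilon_x\chi(\psi(x))\le\mathbf E\sup_\psi\sum_x\epsilon_x\psi(x)$$

for every $1$-Lipschitz $\chi$. Therefore $\mathbf EY\le\mathbf E\nu'(\zeta)$.

Now put $D=\sup_{\mathcal D}\nu$ and take $\nu'=\nu+D\|\Pi\,\cdot\|_2/(\Lambda r)$. For $b\in\mathcal A$ choose a minimizing $u$, and put $b'=\varphi*(u-1/k)$. By (3),

$$\|b'\|_2\le\Lambda\tau+r+\|\Pi(b-b')\|_2 .$$

So $b'$ belongs to $\mathcal D$ after division by $2+\|\Pi(b-b')\|_2/(\Lambda r)$. It follows that

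$$\nu(b)\le2D+\nu'(b-b')\le2D+Y .$$

Finally, (3) gives $\mathbf E\|\Pi\zeta\|_2^2\le4\Lambda\tau^2$, so $\mathbf E\nu'(\zeta)\le\mathbf E\nu(\zeta)+2D$. This proves (10).

*Step 5. Subsets of $k$ Poisson samples.* Take independent copies $(W_i,\zeta_i,\mathcal A_i)$, $i\le k$, of these objects, and put

$$Z=\max\{J_0(S):\ S_i\subset W_i\text{ for all }i\},\qquad U=2\Lambda(1+t).$$

We show that, for every integer $m\ge2$,

$$\mathbf EZ\le(4d+5)(5mU)^k\rho^{-d/m}. \tag{11}$$

Apply (10) in each coordinate in turn, conditioning on the others. This gives

$$\mathbf E\sup_{b_i\in\mathcal A_i}|\langle b_1\cdots b_k\rangle|\le\sum_{j=0}^k\binom kj4^{k-j}E_j,$$

where

$$E_j=\mathbf E\sup_{b_i\in\mathcal D}|\langle F_j\,b_{j+1}\cdots b_k\rangle|,\qquad F_j=\zeta_1\cdots\zeta_j .$$

A Poisson variable of mean $\lambda$ has $L^m$ norm at most $\lambda+m$. By independence, $\mathbf E\|F_j\|_m\le(mU)^j$. Elements of $\mathcal D$ are bounded by $U$, and any two of them satisfy $\|bb'\|_1\le U^2r^2$. Hence $\|bb'\|_{m/(m-1)}\le U^2r^{2-2/m}$. Since $r^2\ge\rho^d$, Hölder's inequality gives

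$$E_j\le(mU)^k\rho^{-d/m}r^2,\qquad j\le k-2 .$$

For the last two terms, note that $\mathbf EF_j(z)F_j(z')=(2\Lambda K(z-z'))^j$. By (4),

$$E_{k-1}\le\Lambda\,\mathbf E\|1_B*F_{k-1}\|_2\le\Lambda\Big((2\Lambda)^{k-1}\int K^k\Big)^{1/2}\le U^kr^2,$$

$$E_k\le\Big(N^{-1}(2\Lambda)^k\int K^k\Big)^{1/2}\le U^kr^2 .$$

The expected supremum over $\mathcal A_1\times\dots\times\mathcal A_k$ is thus at most $(5mU)^k\rho^{-d/m}r^2$.

Use this with $r=\tau,2\tau,\dots,2^d\tau$. If $r$ is the smallest of these values with $\max_i\|\Pi b_i\|_2\le r$, the denominator of $J_0$ is at least $r^2/4$. If there is no such value, the denominator is at least $1$. The numerator is always at most $\langle\prod(\varphi*W_i+t/k)\rangle$, whose mean is at most $U^k$. Adding the bounds proves (11).

*Step 6. Spread measures.* Put $\delta=2^{-d}$. We need the following form of the spread lemma of [14,15]. Its proof uses the minimum fragments of Park and Pham [16].

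> Let $\mu$ be a measure on the subsets of size at most $N$ of a finite set. Suppose that $\mu\{I:I\supset F\}\le q^{|F|}$ for all $F$, and that the total mass exceeds $3d\,2^{-\delta N}$. Let $V_1,\dots,V_d$ be independent random sets, each containing every element independently with probability $p\ge16q$. Then, with probability at least $2/3$, some $I$ in the support of $\mu$ has at most $\delta N$ elements outside $\bigcup V_j$.

Here $|\cdot|$ denotes cardinality. Consider one round, with random set $V$ and support sets of size at most $n$. For $I$ in the support, let $F(I)\subset I$ be a smallest set of the form $I'\setminus V$, where $I'$ is in the support and $I'\subset I\cup V$.

By minimality, $F=F(I)$ lies in every support set contained in $V\cup F$. So the union $V\cup F$ determines the pair $(V,F)$ up to $2^n$ choices. Moreover, the probability of the outcome $V$ is at most $p^{-|F|}$ times that of the outcome $V\cup F$. Summing over distinct fragments, we get

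$$\mathbf E\,\mu\{I:|F(I)|>n/2\}\le\mathbf E\sum_{|F|>n/2}q^{|F|}\le2^n16^{-n/2}=2^{-n}.$$

Discard these sets $I$ and replace the others by their fragments. The resulting measure still satisfies the bound $q^{|F|}$, and $n$ is halved. In $d$ rounds the expected discarded mass is at most $d\,2^{-\delta N}$. By Markov's inequality, some fragment survives with probability at least $2/3$. A surviving fragment has size at most $\delta N$, and its union with $\bigcup V_j$ contains an original support set. This proves the statement.

*Step 7. Transfer to the safe sample.* Suppose that deleting at most $\delta N$ points from a coloured configuration $S$ leaves $S'$ with $S'_i\subset W_i$ for all $i$. We claim that

$$J(S)\le2+3Z. \tag{12}$$

The functions $b_i$ of $S$ and $b_i'$ of $S'$ all agree outside a set of relative measure at most $\delta t\le\tau^4$. The three quantities $|\prod b_i|$, $|\prod b_i'|$ and $(\sum(b_i-b_i')^2)^{1/2}$ are pointwise at most $e^{t+\varphi*S}$. The Cauchy–Schwarz inequality gives

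$$\Big|\Big\langle\prod b_i-\prod b_i'\Big\rangle\Big|\le2\tau^2H^2,\qquad\sum\|b_i-b_i'\|_2^2\le\tau^2H^2 .$$

The second inequality shows that the denominator of $J_0(S')$ is at most three times that of $J(S)$. The first then gives (12).

We deduce that

$$\Pr\{J(\Xi)>5+6\,\mathbf EZ\}\le3d\,2^{-\delta N}. \tag{13}$$

Divide $\mathbf T$ into cubes of volume $v$, and call a pair (cube, colour) a site. Given $j$ sites, take the function equal to $1+k/v$ on them and to $1$ elsewhere. Apply (1) to its average over colours, whose mean is $1+j/N$. This shows that all $j$ sites are occupied with probability at most $q^j$, where $q=ev/k$. Similarly, applying (1) to $1+v^{-1}1_A$ for each cube $A$ shows that two points share a cube with probability at most $eNv$.

Suppose (13) fails. Choose $v$ so small that the following hold:

- the event $\mathcal E$ that $J(\Xi)>5+6\,\mathbf EZ$ and no two points share a cube has probability greater than $3d\,2^{-\delta N}$;
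- moving the $N$ points within their cubes changes the continuous function $J$ by at most $1$;
- $1-e^{-50v/k}\ge16q$.

Let $\mu$ be the law of the set of occupied sites, restricted to $\mathcal E$. Write each $W_i$ as a sum of $d$ independent Poisson processes of intensity $50/k$, and apply Step 6 to the sites occupied by these $d$ layers. With probability at least $2/3$, some configuration from $\mathcal E$ has all but at most $\delta N$ of its sites occupied by the Poisson processes. Move its points at these sites to Poisson points of the same sites. Then (12) gives $2+3Z>4+6\,\mathbf EZ$. By Markov's inequality this has probability at most $1/2$, a contradiction.

*Step 8. Summation.* The exceptional event in (13) contributes $o(1)$ to (8), because $|b_i|\le N+t$. Combining (8), (9), (11) and (13), we obtain

$$\limsup_N\sup_\Xi|c_k|\le Cd\,e^{31t}\Big(\frac{Cm(1+t)d}{k}\Big)^k\rho^{d(1-1/m)},\qquad3\le k\le d. \tag{14}$$

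In (5) use (7) for $k=2$, (14) for $3\le k\le k_0$, and (6) for $k>k_0$.

For (i), take $m=\lceil\log d\rceil$ and $k_0=\lfloor d/\log d\rfloor$. The terms up to $k_0$ sum to at most $\rho^d\exp\{O(d\log\log d/\log d)\}$. The others sum to at most $e^{-d+o(d)}$, which is smaller than $\rho^d$.

For (ii), take $m=2$ and $k_0=\lfloor d/(40\log d)\rfloor$. If $t\le k_0/(2e^2)$, the terms up to $k_0$ sum to at most $e^{d/20+o(d)}\rho^{d/2}\le e^{-d/50}$, and the others to at most $e^{-k_0}$. For larger $t$, use $\Delta\le e^{-t}$. ∎

## 4 A safe sample attaining the bound

**Theorem 3.** For every large $d$ there are safe samples $\Xi_N$, $N\ge1$, such that

$$\liminf_{N\to\infty}\Delta(\Xi_N,B_t)\ge\rho^{d+o(d)},$$

uniformly for $t$ in compact subsets of $(0,\infty)$.

The gain comes from two batches of points, the second of which compensates for the low-frequency imbalance of the first. Two further batches make the sample safe.

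**Proof.** *Step 1. A sample on a finite group.* Consider a finite abelian group with $L\ge2$ elements. Averages $\langle\cdot\rangle$ and norms now refer to its uniform distribution. Choose $m$ non-trivial characters, closed under conjugation. Let $\mathcal H$ be the space of real functions in their span, $e_1,\dots,e_m$ an orthonormal basis of $\mathcal H$, and $\Pi$ the orthogonal projection onto $\mathcal H$. Its kernel satisfies

$$|\Pi(x,y)|\le\Pi(x,x)=\|\Pi(x,\cdot)\|_2^2=m .$$

Put $R=\lceil C_0\log L\rceil$, where $C_0$ is a large absolute constant, and put $n=Rm$ and $\theta=1/18$. Generate four batches.

(a) Draw independent uniform points $x_1,\dots,x_n$, and put $w=n^{-1}\sum_i\Pi(\cdot,x_i)$. Let $\mathcal G$ be the event that

$$\|w\|_\infty\le1\qquad\text{and}\qquad\sum_ih(x_i)^2\le9n\|h\|_2^2\ \text{ for all }h\in\mathcal H .$$

(b) Given (a), draw $n$ independent points with density $1-\theta w1_{\mathcal G}$.

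(c) Independently, draw $m$ points with the determinantal density $\det(e_j(y_i))^2/m!$.

(d) Independently, draw a uniform pair of distinct points.

For $g\ge0$ with $\langle g\rangle=1$, let $p_1(g)$ be the expected product of $g$ over batches (a) and (b). Define $p_2(g)$ for (c) and $p_3(g)$ for (d) in the same way. We shall show that $p=p_1p_2p_3\le1$. By homogeneity, this is (1) on the group.

*Step 2. The first two batches.* Let $\mathbf E_g$ and $\Pr_g$ refer to independent $x_1,\dots,x_n$ with density $g$. Then

$$p_1(g)\le\mathbf E_g\big[e^{-n\theta\langle gw\rangle}1_{\mathcal G}\big]+\Pr\nolimits_g(\mathcal G^c).$$

Let $g'$ minimize the convex function $\theta\|\Pi g'\|_2^2-\langle g'\rangle$ over $0\le g'\le g$. Put

$$u=\theta\Pi g',\qquad a=\langle g'u\rangle=\theta\|\Pi g'\|_2^2,\qquad b=\langle g-g'\rangle .$$

The optimality conditions say that $g'=g$ where $u<1/2$, and $g'=0$ where $u>1/2$. We have $e^{-u-u^2}\le1-u$ for $u\le1/2$, and $e^{-u-u^2}\le1/2$ for $u\ge1/2$. Hence

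$$\langle ge^{-u-u^2}\rangle\le\langle g'(1-u)\rangle+b/2=1-a-b/2 .$$

On $\mathcal G$ we have $-n\theta\langle gw\rangle\le n\theta b-\sum u(x_i)$ and $\sum u(x_i)^2\le na/2$. Therefore

$$\mathbf E_g\big[e^{-n\theta\langle gw\rangle}1_{\mathcal G}\big]\le e^{n\theta b+na/2}\langle ge^{-u-u^2}\rangle^n,$$

and so

$$p_1(g)\le\exp\Big(-\frac n{36}\|\Pi g'\|_2^2-\frac{4n}9b\Big)+\Pr\nolimits_g(\mathcal G^c). \tag{15}$$

In particular, $p_1(g)\le2$ for all $g$.

*Step 3. Approximate safety.* By the Cauchy–Binet formula, $p_2(g)=\det A_g$, where $A_g=(\langle ge_ie_j\rangle)$. This matrix is positive semidefinite with trace $m$. In terms of its eigenvalues,

$$p_2(g)=\prod_j\lambda_je^{1-\lambda_j}\le1 .$$

We claim that

$$p_1(g)p_2(g)\le1+\varepsilon,\qquad\varepsilon=3Le^{-R/576}. \tag{16}$$

There are three cases.

If $\|A_g\|>3$, then $p_2(g)\le3e^{-2}<1/2$, and (16) follows from $p_1\le2$.

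If $\|\Pi g\|_\infty>1/2$, then $\sqrt m\,\|\Pi g'\|_2+mb>1/2$. One of these two terms exceeds $1/4$, so the exponential in (15) is at most $e^{-R/576}$. Again (16) follows.

In the remaining case, $w(y)$ is an average of $n$ independent variables bounded in modulus by $m$. Each has second moment at most $3m$ and mean $\Pi g(y)\in[-\frac12,\frac12]$. Bernstein's inequality gives

$$\Pr\nolimits_g\{\|w\|_\infty>1\}\le2Le^{-3R/80}.$$

We also use the matrix Chernoff inequality [17, Theorem 1.1]. For a sum of independent positive semidefinite $m\times m$ matrices of norm at most $m$, whose expectation has norm at most $\mu$, it bounds the probability that the sum has norm at least $s\ge\mu$ by $m(e\mu/s)^{s/m}$. Apply it to the matrices $(e_j(x_i)e_{j'}(x_i))_{j,j'}$ with $\mu=3n$ and $s=9n$. The second condition of $\mathcal G$ then fails with probability at most $m(e/3)^{9R}$. Thus $\Pr_g(\mathcal G^c)\le\varepsilon$, and (15) gives (16).

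In this last case $g'=g$ satisfies the optimality conditions. Since $g\le3$ implies $\|A_g\|\le3$, we have also proved that

$$p_1(g)\le e^{-n\|\Pi g\|_2^2/36}+\varepsilon\qquad\text{if } g\le3\text{ and }\|\Pi g\|_\infty\le\tfrac12 . \tag{17}$$

*Step 4. Exact safety.* Write $g=1+sh$ with $s\ge0$, $\langle h\rangle=0$ and $\|h\|_2=1$. Then

$$p_3(g)=1-\frac{s^2}{L-1}.$$

Put $A=(2n+m)\sqrt L\le3RL^{3/2}$ and $s_0=1/(4A^3L)$. Choose $C_0$ so large that $\varepsilon\le s_0^2/(2L)$ for all $L\ge2$.

The construction is translation invariant, so every point is uniform. Also $\|h\|_\infty\le\sqrt L$. Expanding the product gives

$$p_1p_2(1+sh)=1+\gamma s^2+\mathrm{rem}(s),\qquad|\mathrm{rem}(s)|\le(As)^3\ \text{ for }As\le1,$$

where $\gamma$ depends on $h$. Since $1+s_0h\ge0$, (16) gives $\gamma\le\varepsilon/s_0^2+A^3s_0\le3/(4L)$. Hence $p_1p_2\le1+s^2/L$ for $s\le s_0$. For $s>s_0$ the same bound follows directly from (16). Multiplying by $p_3$ gives $p(g)\le1$.

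*Step 5. Passage to the cube.* Put $\ell=10^d$ and $N_0=\ell^d$. Divide the block $[0,\ell)^d$ into cells of side $1/\ell$. Their lower corners form a group modulo $\ell$, with $L=\ell^{2d}$ and $R=O(d^2)$.

For large $d$ there are at least $N_0/2$ frequencies $\xi\in\ell^{-1}\mathbf Z^d$ of length at most $r_d$, and they define distinct characters. Choose a symmetric set of $m=2\lfloor N_0/(10R)\rfloor$ non-zero ones. Then $N_0/6\le n\le N_0/5$ and $2n+m+2\le N_0$.

Draw the sample of Step 1 and replace each point, independently, by a uniform point of its cell. Add independent uniform points to reach $N_0$. This sample satisfies (1) relative to the uniform distribution on the block.

Fill $Q$ with as many blocks of a regular grid as fit, and sample independently in each. The rest of $Q$ has integer volume; put that many independent uniform points there. The weighted arithmetic–geometric mean inequality gives (1) for the union $\Xi_N$, so $\Xi_N$ is safe.

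*Step 6. The gain.* With $r=t^{1/d}r_d$, the Fourier transform of the ball is

$$\hat1_{B_t}(\xi)=(r/\|\xi\|)^{d/2}J_{d/2}(2\pi r\|\xi\|),$$

where $J_\nu$ is the Bessel function. The function $x^{-\nu}J_\nu(x)$ is positive and decreasing on $[0,\nu]$. Debye's formula [18, §8.4] gives

$$J_\nu(\nu y)^{1/\nu}\to\frac{y\,e^{\sqrt{1-y^2}}}{1+\sqrt{1-y^2}}$$

locally uniformly in $0<y<1$. At $y=2/e$ the limit is $\rho$. Since $2\pi rr_d=(2/e+o(1))\,d/2$,

$$\min_{\|\xi\|\le r_d}\hat1_{B_t}(\xi)=\rho^{d/2+o(d)} . \tag{18}$$

Let $z+B_t$ lie inside a block, and let $\bar\varphi$ be the function on the group given by the cell averages of its indicator. Put $g=(1-\bar\varphi)/(1-t/N_0)$. The probability of missing the ball is

$$(1-t/N_0)^{N_0}p(g)\le e^{-t}p_1(g).$$

At each chosen frequency, the Fourier coefficient of $\bar\varphi$ has modulus at most $t/N_0$ and at least

$$N_0^{-1}\big(\hat1_{B_t}(\xi)-2\pi tr_d\sqrt d/\ell\big).$$

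The upper bound gives $\|\Pi g\|_\infty\le2mt/N_0\le1/2$ for large $d$, so (17) applies. The lower bound and (18) give

$$n\|\Pi g\|_2^2\ge\frac{nm}{N_0^2}\,\rho^{d+o(d)}\ge\frac{\rho^{d+o(d)}}{36R}.$$

Since $\varepsilon\le1/L=10^{-2d^2}$, the gain at $z$ is at least $\rho^{d+o(d)}$.

For large $d$, the limiting proportion of such $z$ is at least $1/2$. At every other $z$ with $z+B_t\subset Q$, the gain is non-negative by safety. Averaging over $z$ completes the proof. ∎

The blocks contain $10^{d^2}$ points, so this construction settles the exponent but is not a practical procedure.

## 5 Moment criteria

Let $f(x)=-\|x-x_*\|^2$ with $x_*$ uniform on $\mathcal X$. Fix a moment order $k>0$, put $\kappa=2k/d$, and define

$$\Psi(\Xi)=\mathbf E(\max f-M[f,\Xi])^k,\qquad I(\Xi)=1-\frac{\Psi(\Xi)}{\Psi(\Xi^{\rm ind})}.$$

Here $\Xi^{\rm ind}$ is the independent sample of the same size, and the expectation includes $x_*$.

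**Corollary.** (i) For proper stratified samples, $\limsup_NI(\Xi_N)\le\sigma^d\,\Gamma(\kappa+3/2)/\Gamma(\kappa)$.

(ii) For the samples of Theorem 3, $\liminf_NI(\Xi_N)\ge\rho^{d+o(d)}$.

(iii) For all safe samples and all large $d$, $\limsup_NI(\Xi_N)\le\exp(-cd/\log d)$.

**Proof.** Let $V$ be $N$ times the volume of a ball of radius $\operatorname{dist}(x_*,\Xi)$. Up to a factor that does not depend on the law of the sample, $\Psi$ equals

$$\mathbf EV^\kappa=\int_0^\infty\kappa t^{\kappa-1}\big(e^{-t}-\Delta(\Xi,B_t)\big)\,dt .$$

A ball of radius at most $\sqrt d$ centred in $\mathcal X$ has at least a fraction $a_d>0$ of its volume in $\mathcal X$. So safety gives $\Pr\{V>t\}\le e^{-a_dt}$. This bound justifies passing upper and lower limits under the integral. It also gives

$$I(\Xi_N)=\frac1{\Gamma(\kappa)}\int_0^\infty t^{\kappa-1}\Delta(\Xi_N,B_t)\,dt+o(1).$$

For (i), insert Theorem 1(i). For (ii), use Theorem 3 on $[1,2]$ and $\liminf_N\Delta\ge0$ elsewhere. For (iii), bound $\limsup_N\Delta$ by the smaller of $e^{-t}$ and the bound in Theorem 2(ii). ∎

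Bounds (ii) and (iii) do not match, and the exact rate for the moments remains open. The moments involve $t$ of order $d$, where (14) is too weak.

Theorem 2 of [1] asserts that, with one point per stratum, the ratio of moments tends to $1/\Gamma(2+\kappa)$ for almost every $x_*$. By bounded convergence, $I$ would then tend to $1-1/\Gamma(2+\kappa)$, which is of order $1/d$. Part (i) excludes this for large $d$, whatever the partitions. The argument in [1] treats the relevant level sets as lying in a single stratum, but their volume is comparable to that of a stratum. The dominance result [1, Theorem 1] is unaffected.
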